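\documentclass{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\B}{\mathcal B}
\newcommand{\K}{\mathcal K}
\newcommand{\D}{\mathcal D}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\conv}{conv}

\title[Exact Conditions for the Existence of SE-OB]{Exact Conditions for the Existence of a Statistical Equilibrium of Optimistic Beliefs}
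\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the existence of a Statistical Equilibrium of Optimistic Beliefs (SE-OB) in finite games. Gui and Ta\c{s}kesen proved existence for convex, weakly compact belief sets with a bounded moment of order greater than one. When only the marginals of the shocks are fixed, they also identified SE-OB with Nash equilibrium of a regularized game. Assuming only that the optimistic criterion is finite, we give a necessary and sufficient condition on the belief sets for every game to have an SE-OB. For players with equally many actions, the same condition is necessary and sufficient for the regularized-game characterization. We then determine which closed families of copulas guarantee existence for all integrable marginals and any number of additional actions with independent shocks. They are exactly the families satisfying a one-sided convexity condition along chains. The condition holds for the generally nonconvex family defined by any dependency graph, where we express the optimistic response through the independence polynomial. The complete graph recovers the marginal model. By contrast, Gaussian copulas guarantee existence only for two actions.
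\end{abstract}
\maketitle

\section{Introduction}

We study when a finite game has an equilibrium if its players are unsure of the law of their payoff shocks and adopt the most favorable candidate. In the \emph{Statistical Equilibrium of Optimistic Beliefs} (SE-OB) of \citet{GT}, each player holds a set of joint laws for her shocks. She picks one under which her best perturbed payoff has the largest mean, and she plays each action with the probability that it is best under that law.

Two results support this concept. An SE-OB exists if the belief sets are convex and weakly compact and have a uniformly bounded moment of order greater than one \citep[Theorem~4.4]{GT}. If a belief set contains all couplings of continuous, strictly increasing marginals, the SE-OB are the Nash equilibria of a regularized game \citep[Theorem~4.9]{GT}. Both results concern convex belief sets, and structural knowledge about dependence often destroys convexity.

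Take a seller who knows the distribution of her forecast error at each of five prices. She may believe that dependence is local, so that groups of prices separated by a gap have independent errors. She may instead believe that the errors have a Gaussian copula with unknown correlations. Neither hypothesis is preserved by mixing, so the existing theory covers neither. We show that the first always supports an equilibrium, while the second can leave a two-player constant-sum game without one.

The paper makes four contributions.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item We characterize the profiles of belief sets for which every game has an SE-OB (Theorem~\ref{thm:main}). No convexity, topological or higher-moment assumption is made. With equally many actions, existence in all games is equivalent to the regularized-game characterization in all games. Existence in all games also implies that the number of equilibria is generically finite and odd.
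\item We give an exact condition on the dependence structure alone (Theorem~\ref{thm:chain}). A closed family of copulas guarantees existence, for all integrable marginals and any number of further actions with independent shocks, if and only if it is \emph{chain-convex}.
\item We solve the model in which dependence is confined to the edges of an arbitrary graph (Theorem~\ref{thm:graph}). The complete graph gives the marginal model, now with atoms and gaps allowed. The empty graph gives quantal response equilibrium with independent shocks.
\item We show that Gaussian copulas guarantee existence exactly when there are two actions (Proposition~\ref{prop:gauss}).
\end{enumerate}

\noindent\textbf{Paper organization.} Section~\ref{sec:lit} reviews earlier work and Section~\ref{sec:setup} fixes the model. Section~\ref{sec:exist} treats arbitrary belief sets, and Section~\ref{sec:cop} treats families of copulas. Section~\ref{sec:end} concludes. All proofs are in the appendix.

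\section{Literature Review}\label{sec:lit}

SE-OB extends the quantal response equilibrium of \citet{MP} by means of the semiparametric choice model of \citet{NST}. For one decision maker, the link between shocks and regularization is well understood. \citet{HS} derive a regularizer from a single smooth law, and \citet{SF} identify choice probabilities with subgradients without smoothness. \citet{FLW} prove that semiparametric and regularized choice models are equivalent. Proposition~\ref{prop:rep} is a set-valued form of this duality. Our concern is whether the regularized best responses are induced by beliefs that actually belong to the prescribed set.

\citet{Cr} observed that Nash equilibrium can fail to exist without quasiconcave preferences. The closest precedent for an exact criterion is due to \citet{AT}. For continuous monotone preferences under incomplete information, they show that all games have equilibria if and only if all players are uncertainty averse. In our problem the action sets are fixed, the responses may be empty or lack a closed graph, and the answer depends on the numbers of actions. Our necessity argument draws on monotone operators \citep{Mi} and on the idea of building a game with a prescribed equilibrium \citep{Kr}. Generic oddness goes back to \citet{Wi} and \citet{Ha}. We obtain it by combining a parametrization in the style of \citet{KM} with degree theory for Lipschitz maps, as in \citet{Sn}.

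The coupling that makes a maximum stochastically largest is classical \citep{LR,MN}. Under a dependency graph, the least probability of avoiding a collection of events was found by \citet{Sh}; see \citet{SS}, and \citet{HT} for a point-process version. The bound and the extremal random set in the proof of Theorem~\ref{thm:graph} are Shearer's. We use them to obtain optimistic beliefs, choice probabilities and equilibria. Chain-convexity resembles the convexlike condition of \citet{Fa}, but is imposed on one chain at a time.

\smallskip
\noindent\textbf{Notation.} Let $[N]=\{1,\dots,N\}$, let $\Delta_N$ be the probability simplex with vertices $e_i$, and let $\one$ be the vector of ones. Vectors are ordered coordinatewise, and a \emph{chain} is a totally ordered set. The subdifferential of a convex function $V$ is $\partial V$. The left quantile function of a distribution function $F$ is $F^{-1}$.

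\section{Problem Setup}\label{sec:setup}

There are $M\ge2$ players, and player $j$ has $N_j\ge2$ actions. Payoffs are real numbers. At a mixed profile $P=(p_1,\dots,p_M)$, player $j$ has expected payoff $u_j(P)=\ip{p_j}{U_j(P_{-j})}$, where $U_j(P_{-j})\in\R^{N_j}$ lists the payoffs of her actions. Her belief set $\B_j$ is a set of Borel laws on $\R^{N_j}$. We drop the index $j$ when discussing one player, and put
\[
\Phi(\mu,u)=\EE_{\xi\sim\mu}\Big[\max_{i\in[N]}(u_i+\xi_i)\Big],\qquad V(u)=\sup_{\mu\in\B}\Phi(\mu,u).
\]
Our only standing assumption says that these quantities are finite.

\begin{assumption}\label{ass}
Each belief set is nonempty, $\max_i\xi_i$ is integrable under each of its members, and $V(0)<\infty$.
\end{assumption}

A belief $\mu\in\B$ is \emph{optimistic at $u$} if $\Phi(\mu,u)=V(u)$. Let $T(\mu;u)$ be the set of vectors $\int\alpha\,d\mu$, where $\alpha:\R^N\to\Delta_N$ is Borel and $\alpha(\xi)$ is almost surely supported on $\argmax_i(u_i+\xi_i)$. The \emph{optimistic response} is the possibly empty set
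\[
\Gamma(u)=\bigcup\{T(\mu;u):\mu\in\B\text{ is optimistic at }u\}.
\]

\begin{definition}[\citealp{GT}]
A profile $P$ is an SE-OB if $p_j\in\Gamma_j(U_j(P_{-j}))$ for all $j\in[M]$.
\end{definition}

\subsection{The Regularized Game}
For $p\in\Delta_N$, define
\[
R_\mu(p)=\inf_{u}\{\Phi(\mu,u)-\ip pu\},\qquad R(p)=\inf_u\{V(u)-\ip pu\},
\]
and let $\mathcal S=\{p\in\Delta_N:R_\mu(p)=R(p)\text{ for some }\mu\in\B\}$. In the \emph{regularized game}, player $j$ chooses $p_j\in\Delta_{N_j}$ and receives $u_j(P)+R_j(p_j)$.

\begin{proposition}\label{prop:rep}
The function $R$ is concave, upper semicontinuous and finite on the relative interior of $\Delta_N$. For every $u$,
\begin{equation}\label{eq:rep}
\partial V(u)=\argmax_{p\in\Delta_N}\{\ip pu+R(p)\},\qquad \Gamma(u)=\partial V(u)\cap\mathcal S.
\end{equation}
The regularized game always has a Nash equilibrium. The SE-OB are exactly its Nash equilibria that lie in $\mathcal S_1\times\dots\times\mathcal S_M$.
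\end{proposition}

The set $\mathcal S$ does not depend on $u$. Thus a strategy that is missing from the optimistic response at one payoff vector where it is a regularized best response is missing at all payoff vectors.

\section{Existence of SE-OB for Arbitrary Belief Sets}\label{sec:exist}

\begin{definition}
A belief set is \emph{saturated} if $\Gamma(u)=\partial V(u)$ for all $u\in\R^N$.
\end{definition}

Let $K_j=\sum_{k\ne j}(N_k-1)$. This is the number of payoff differences through which player $j$ can affect the behavior of the others.

\begin{theorem}[Exact existence criterion]\label{thm:main}
Fix the numbers of actions and belief sets satisfying Assumption~\ref{ass}. The following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Every game has an SE-OB.
\item Every zero-sum polymatrix game has an SE-OB.
\item $L(\Gamma_j(u))=L(\partial V_j(u))$ for every $j$, every $u\in\R^{N_j}$ and every linear map $L:\R^{N_j}\to\R^{K_j}$.
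\end{enumerate}
If $N_j-1\le K_j$ for all $j$, in particular if all players have equally many actions, they are also equivalent to each of the following.
\begin{enumerate}[label=\textup{(\alph*)},start=4]
\item Every $\B_j$ is saturated.
\item In every game, the SE-OB are the Nash equilibria of the regularized game.
\end{enumerate}
Finally, suppose \textup{(a)} holds and fix a game. For Lebesgue-almost every $b\in\prod_j\R^{N_j}$, the game with payoffs $u_j(P)+\ip{p_j}{b_j}$ has a finite, odd number of SE-OB.
\end{theorem}

Call $\B$ \emph{regular} if it is weakly compact and $(\max_i\xi_i)^+$ is uniformly integrable over $\B$. For such sets the criterion involves only the shape of the responses.

\begin{corollary}\label{cor:reg}
A regular belief set satisfies $\partial V(u)=\conv\Gamma(u)$, and a convex regular belief set is saturated. If all belief sets are regular, then every game has an SE-OB if and only if all the sets $L(\Gamma_j(u))$ in \textup{(c)} are convex. Otherwise, the games without an SE-OB form a nonempty open set.
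\end{corollary}

The belief sets in \citet[Theorem~4.4]{GT} are convex and regular. So that theorem follows, and its hypotheses already yield the regularized-game characterization and generic oddness. The next example shows that the dimension $K_j$ in (c) cannot be changed.

\begin{example}[Small supports]
Fix $1\le K<N-1$. For each $x\in\Delta_N$ with at most $K+1$ positive coordinates, let $\mu_x$ be the law of $e_I-\one$ with $I\sim x$, and let $\B$ consist of these laws. Then $V(u)=\max_iu_i$. The law $\mu_x$ is optimistic exactly when $x$ is a best response to $u$, and in that case $T(\mu_x;u)=\{x\}$. Thus $\B$ is not saturated. By Carath\'eodory's theorem, a player $j$ with this belief set satisfies (c) when $K_j\le K$. She violates it when $K_j>K$: take $u=0$ and project the barycenter onto the first $K+1$ coordinates.
\end{example}

\begin{remark}[Payoffs in the unit interval]\label{rem:unit}
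\citet{GT} take payoffs in $[0,1]$. All our existence statements cover that case. The counterexamples behind Theorem~\ref{thm:main} can be put in that range by shifting payoffs and then scaling payoffs and shocks by a common factor.

No scaling is needed if some $p^*\in\partial V(0)\setminus\Gamma(0)$ exists. Let the player face an opponent with $N$ actions and no shocks. At actions $(i,k)$, pay her
\begin{equation}\label{eq:game}
\tfrac12\big(1+\one_{\{i=k\}}-p^*_k\big),
\end{equation}
and pay the opponent one minus this amount. At an SE-OB $(p,q)$, the opponent's optimality gives $\ip{q}{p-p^*}=\min_k(p_k-p_k^*)$. Monotonicity of $\partial V$ gives $\ip q{p-p^*}\ge0$. Hence $p=p^*$, which is impossible because $p^*\notin\mathcal S$.
\end{remark}

\section{SE-OB with Restricted Dependence}\label{sec:cop}

We now fix the marginals and let only the dependence be ambiguous. An $N$-copula is the distribution function of a random vector $\zeta\in[0,1]^N$ with uniform coordinates. The $N$-copulas form a compact set under uniform convergence, which agrees with weak convergence of their laws. Given a family $\K$ of copulas and integrable marginals $F=(F_1,\dots,F_N)$, let
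\[
\B(\K,F)=\big\{\text{law of }(F_i^{-1}(\zeta_i))_{i\in[N]}:\ \zeta\sim C,\ C\in\K\big\}.
\]

\subsection{Chain-Convex Families}

\begin{definition}
A family $\K$ is \emph{chain-convex} if, for all $C,C'\in\K$ and every finite chain $x^1\le\dots\le x^m$ in $[0,1]^N$, some $C''\in\K$ satisfies
\[
C''(x^k)\le\tfrac12C(x^k)+\tfrac12C'(x^k)\qquad\text{for all }k\in[m].
\]
\end{definition}

This relaxes convexity in two ways: only an inequality is required, and $C''$ may depend on the chain. For $m\ge0$, let $\K^{(m)}$ consist of the $(N+m)$-copulas $C(x)y_1\cdots y_m$ with $C\in\K$. It describes the same ambiguity after $m$ actions with independent shocks have been added.

\begin{theorem}[Exact criterion for copula families]\label{thm:chain}
For a nonempty closed family $\K$ of $N$-copulas, the following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\K$ is chain-convex.
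\item $\B(\K^{(m)},F)$ is saturated for every $m\ge0$ and all integrable marginals $F$.
\item Every game in which each player has a belief set as in \textup{(b)} has an SE-OB.
\end{enumerate}
If they fail, existence fails in a game of the form \eqref{eq:game} with finitely supported marginals.
\end{theorem}

Saturation is a property of one belief set. Players may therefore use different closed chain-convex families, and the SE-OB still exist and coincide with the Nash equilibria of the regularized game.

\begin{example}[Extreme value models]
An extreme value copula has the form $\exp(-\ell(-\log x_1,\dots,-\log x_N))$, where $\ell$ is a stable tail dependence function. With Gumbel marginals, these copulas include the nested logit models. Let $\ell$ range over a nonempty closed convex set. The resulting family contains $\sqrt{CC'}$ whenever it contains $C$ and $C'$. It is chain-convex because $\sqrt{CC'}\le(C+C')/2$.
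\end{example}

\subsection{Dependency Graphs}
Let $H$ be a graph on $[N]$. Let $\K_H$ be the family of copulas under which $\zeta_S$ and $\zeta_{S'}$ are independent whenever $S$ and $S'$ are disjoint and no edge joins them. This family need not be convex. If $H$ consists of two disjoint edges, both pairs may be comonotone or both countermonotone, but mixing these two laws makes the pairs dependent.

A vertex set is \emph{stable} if it contains no edge. Write $I^\perp$ for the vertices that are neither in $I$ nor adjacent to it, and $i^\perp$ for $\{i\}^\perp$. For $q\in[0,1]^N$, put $q^I=\prod_{i\in I}q_i$ and
\[
Z_S(q)=\sum_{I\subseteq S\text{ stable}}(-1)^{|I|}q^I,\qquad
\D=\{q\in[0,1]^N:Z_S(q)>0\text{ for all }S\subseteq[N]\}.
\]
Thus $Z_{[N]}(q)$ is the independence polynomial of $H$ evaluated at $-q$. Let $\sigma(q)=Z_{[N]}(q)$ on $\D$, and let $\sigma(q)=0$ elsewhere.

\begin{theorem}[SE-OB with a dependency graph]\label{thm:graph}
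Let $H$ be any graph on $[N]$, let $F$ be integrable marginals, and let $\B=\B(\K_H,F)$. For $u\in\R^N$, set $q_i(t)=1-F_i(t-u_i)$ and $t^*=\inf\{t:q(t)\in\D\}\in[-\infty,\infty)$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The family $\K_H$ is closed and chain-convex, so $\B$ is saturated.
\item Under every belief optimistic at $u$, the best perturbed payoff has distribution function $t\mapsto\sigma(q(t))$. The value $V(u)$ is its mean.
\item If the $F_i$ are continuous, then $\Gamma(u)$ consists of the single point
\begin{equation}\label{eq:choice}
p_i(u)=\int_{t^*}^\infty Z_{i^\perp}(q(t))\,dF_i(t-u_i),\qquad i\in[N].
\end{equation}
\item If $H$ is complete, then $R(p)=\sum_i\int_{1-p_i}^1F_i^{-1}(s)\,ds$.
\end{enumerate}
\end{theorem}

The formula in (iv) is the known one for the marginal model \citep{MN,NST}. With (i), it gives \citet[Theorem~4.9]{GT} without continuity or strict monotonicity of the marginals.

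\begin{example}[Exponential marginals]
Let $F_i(s)=\max\{0,1-\eta_ie^{-s/\gamma}\}$ with $\eta_i,\gamma>0$. Put $w_i=\eta_ie^{u_i/\gamma}$, and let $s^*$ be the least positive root of $s\mapsto Z_{[N]}(sw)$. Substituting $s=e^{-t/\gamma}$ in \eqref{eq:choice} gives
\[
p_i(u)=\sum_{I\ni i\text{ stable}}\frac{(-1)^{|I|-1}}{|I|}\,(s^*w)^I .
\]
For the complete graph this is the logit rule. For a path on three vertices with equal weights, the middle action has probability $(3-\sqrt5)/2\approx0.382$. Both independence and unrestricted dependence would give it $1/3$.
\end{example}

\subsection{Gaussian Copulas}

\begin{proposition}\label{prop:gauss}
Let $\K$ be the family of all Gaussian $N$-copulas, including singular ones. If $N=2$, then $\K$ is chain-convex. If $N\ge3$, there are finitely supported marginals $F$ for which a player with belief set $\B(\K,F)$ faces a game of the form \eqref{eq:game} with no SE-OB.
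\end{proposition}

This counterexample uses no additional actions. By Corollary~\ref{cor:reg}, it survives small changes in the payoffs.

\section{Concluding Remarks and Limitations}\label{sec:end}

For players with equally many actions, the existence of SE-OB and its description by a regularized game hold for exactly the same belief sets. When the ambiguity concerns only dependence, chain-convexity gives a test that involves neither payoffs nor marginals. Every dependency graph passes this test, and the Gaussian family fails it from three actions on.

\smallskip
\noindent\textbf{Limitations and directions.} Necessity in Theorem~\ref{thm:main} refers to all real payoffs. With a fixed payoff range and a fixed scale of shocks, a failure of (c) may lie out of reach. Necessity in Theorem~\ref{thm:chain} uses the additional actions; without them the exact test is Theorem~\ref{thm:main}. We make no claim about computational complexity. We also leave open whether Gaussian copulas with Gaussian marginals always form a saturated belief set.

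\appendix

\section{Proofs of the results in Section~\ref{sec:setup}}

The functions $\Phi(\mu,\cdot)$ and $V$ are convex and $1$-Lipschitz for the supremum norm. Adding a multiple of $\one$ to $u$ changes neither $\Gamma(u)$ nor $\partial V(u)$.

\begin{lemma}\label{lem:cert}
A vector $p$ belongs to $\Gamma(u)$ if and only if some $\mu\in\B$ satisfies
\begin{equation}\label{eq:cert}
\Phi(\mu,v)\ge V(u)+\ip p{v-u}\qquad\text{for all }v\in\R^N.
\end{equation}
\end{lemma}
\begin{proof}
The maps $\alpha$ in the definition of $T(\mu;u)$ form a nonempty, bounded, closed, convex subset of $L^2(\mu;\R^N)$. This subset is weakly compact, so $T(\mu;u)$ is compact and convex. Its support function at $h$ is
\[
\int\max\Big\{h_i:i\in\argmax_k(u_k+\xi_k)\Big\}\,d\mu.
\]
By bounded convergence of difference quotients, this is the directional derivative of $\Phi(\mu,\cdot)$ at $u$ in direction $h$. Hence $T(\mu;u)=\partial\Phi(\mu,\cdot)(u)$. At $v=u$, inequality \eqref{eq:cert} says that $\mu$ is optimistic. Given this, it says that $p$ is a subgradient of $\Phi(\mu,\cdot)$ at $u$.
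\end{proof}

\subsection{Proof of Proposition~\ref{prop:rep}}
Since $V(u)\le\max_iu_i+V(0)$, the convex conjugate $V^*$ is $+\infty$ outside $\Delta_N$. On $\Delta_N$ it equals $-R$. Fenchel duality gives concavity, upper semicontinuity and the first identity in \eqref{eq:rep}.

Let $p$ have positive coordinates and fix $\mu\in\B$. Choose $c>0$ with $\delta:=\mu(\|\xi\|_\infty>c)\le\min_ip_i$. The best perturbed payoff is at least $\max_iu_i-c$ when $\|\xi\|_\infty\le c$, and it is always at least $\min_iu_i+\max_i\xi_i$. Therefore
\[
V(u)\ge(1-\delta)\max_iu_i+\delta\min_iu_i-c-\EE_\mu|\max_i\xi_i|\ge\ip pu-c-\EE_\mu|\max_i\xi_i|,
\]
and $R(p)$ is finite.

By Lemma~\ref{lem:cert}, $p\in\Gamma(u)$ if and only if $R_\mu(p)\ge V(u)-\ip pu$ for some $\mu\in\B$. We always have
\[
R_\mu(p)\le R(p)\le V(u)-\ip pu,
\]
and the second inequality is an equality exactly when $p\in\partial V(u)$. This proves the second identity.

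The Nash equilibria of the regularized game are the fixed points of $P\mapsto\prod_j\partial V_j(U_j(P_{-j}))$. This correspondence has nonempty convex values and a closed graph, so Kakutani's theorem gives a fixed point. The last claim follows from \eqref{eq:rep}.\qed

\section{Proofs of the results in Section~\ref{sec:exist}}

We use the following standard property of subdifferentials.

\begin{lemma}\label{lem:mono}
If $p\in\partial V(u)$ and $p'\in\partial V(u')$, then $\ip{u-u'}{p-p'}\ge0$. Equality implies $p\in\partial V(u')$ and $p'\in\partial V(u)$.
\end{lemma}
\begin{proof}
The inner product is the sum of the two nonnegative numbers $V(u)-\ip{p'}u-R(p')$ and $V(u')-\ip p{u'}-R(p)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Let $E_k=\one^\perp\subset\R^{N_k}$, with orthogonal projection $\Pi_k$. Identify $\R^{K_j}$ with $\prod_{k\ne j}E_k$. Clearly (a) implies (b).

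\smallskip
\noindent\emph{(b)$\Rightarrow$(c).} Fix $j$, a vector $u$, a point $p^*\in\partial V_j(u)$ and a linear map $L=(L_k)_{k\ne j}$. Since $\Gamma_j(u)\subseteq\partial V_j(u)$, it suffices to find $p_j\in\Gamma_j(u)$ with $Lp_j=Lp^*$.

For $k\ne j$, the concave function $R_k$ is finite on the relative interior of its simplex. It is therefore differentiable along $E_k$ at some relative interior point $q_k$. By \eqref{eq:rep}, there is a vector $v_k$ with
\begin{equation}\label{eq:pin}
\{v:q_k\in\partial V_k(v)\}=v_k+\R\one.
\end{equation}
Consider the payoffs
\begin{align*}
u_j(P)&=\ip{p_j}u+\sum_{k\ne j}\ip{L_k(p_j-p^*)}{p_k-q_k},\\
u_k(P)&=\ip{p_k}{v_k}-\ip{L_k(p_j-p^*)}{p_k-q_k}\qquad(k\ne j).
\end{align*}
They are affine in each strategy and define a polymatrix game. Subtracting each player's first term from another player's payoff makes the game zero-sum and changes no response. So there is an SE-OB $P$. Up to multiples of $\one$, its payoff vectors are
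\[
U_j=u+\sum_{k\ne j}L_k^\top(p_k-q_k),\qquad U_k=v_k-L_k(p_j-p^*).
\]
Consequently
\[
\ip{U_j-u}{p_j-p^*}+\sum_{k\ne j}\ip{U_k-v_k}{p_k-q_k}=0.
\]
By Lemma~\ref{lem:mono}, every term vanishes, $p_j\in\partial V_j(u)$, and $q_k\in\partial V_k(U_k)$ for $k\ne j$. Then \eqref{eq:pin} gives $L_k(p_j-p^*)\in E_k\cap\R\one=\{0\}$. Since $P$ is an SE-OB, we also have $p_j\in\mathcal S_j$. Thus $p_j\in\Gamma_j(u)$ by \eqref{eq:rep}.

\smallskip
\noindent\emph{(c)$\Rightarrow$(a).} If $N_j-1\le K_j$, some $L$ in (c) is injective on $\Delta_{N_j}$, so $\B_j$ is saturated. A player with $N_j-1>K_j$ has more actions than any other, so there is at most one such player.

Let $P$ be a Nash equilibrium of the regularized game. If there is no such player, $P$ is an SE-OB. Otherwise call her $j$, and let $Lp$ list the vectors $\Pi_kU_k$, $k\ne j$, obtained when $p$ replaces $p_j$ in $P$. This map is linear. By (c), there is $p'\in\Gamma_j(U_j(P_{-j}))$ with $Lp'=Lp_j$. Replacing $p_j$ by $p'$ changes the other players' payoff vectors only by multiples of $\one$. Their belief sets are saturated, so $(p',P_{-j})$ is an SE-OB.

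\smallskip
\noindent\emph{Conditions (d) and (e).} If $N_j-1\le K_j$ for all $j$, we have just seen that (c) implies (d). Proposition~\ref{prop:rep} gives (d)$\Rightarrow$(e)$\Rightarrow$(a).

\smallskip
\noindent\emph{Oddness.} Let $\pi_j:\R^{N_j}\to\Delta_{N_j}$ be the proximal map of $V_j^*$. It is $1$-Lipschitz, and $p=\pi_j(z)$ if and only if $p\in\partial V_j(z-p)$. Write $\pi(z)=(\pi_j(z_j))_j$ and define a self-map of $\prod_j\R^{N_j}$ by
\[
\Psi_j(z)=z_j-\pi_j(z_j)-U_j(\pi(z)_{-j}).
\]
Then $\pi$ is a bijection from $\Psi^{-1}(b)$ onto the Nash equilibria of the regularized game perturbed by $b$. Its inverse is given by $z_j=p_j+U_j(P_{-j})+b_j$.

The map $\Psi$ is Lipschitz and differs from the identity by a bounded map. Hence it is proper and has degree one. By Rademacher's theorem and the area formula, the points at which $\Psi$ lacks an invertible derivative have a null image. For $b$ outside this image, each preimage is isolated and has local degree $\pm1$. The preimages are thus finite in number, and their degrees sum to one, so their number is odd.

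For such $b$, every Nash equilibrium $P$ of the regularized game is an SE-OB. Indeed, in the proof of (c)$\Rightarrow$(a), the whole segment from $P$ to $(p',P_{-j})$ consists of Nash equilibria of the regularized game. Finiteness forces $p'=p_j$.\qed

\subsection{Proof of Corollary~\ref{cor:reg}}
Let $\B$ be regular and fix $v$. The integral of $\min\{n,\max_i(v_i+\xi_i)\}$ is weakly upper semicontinuous in $\mu$, and it converges to $\Phi(\mu,v)$ uniformly on $\B$ as $n\to\infty$. So $\Phi(\cdot,v)$ is upper semicontinuous on $\B$. By compactness, $\Gamma$ has nonempty values. Passing to a weakly convergent subsequence in \eqref{eq:cert} shows that its graph is closed.

Wherever $V$ is differentiable, $\Gamma=\{\nabla V\}$. The subdifferential of a finite convex function at $u$ is the closed convex hull of the limits of its gradients at points tending to $u$ \citep[Theorem~25.6]{Ro}. These limits lie in the compact set $\Gamma(u)$, so $\partial V(u)=\conv\Gamma(u)$.

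If $\B$ is convex, averaging \eqref{eq:cert} shows that $\Gamma(u)$ is convex, so $\B$ is saturated. In general, condition (c) now reads $L(\Gamma_j(u))=\conv L(\Gamma_j(u))$. Finally, closed graphs and compactness of the simplices imply that the games with an SE-OB form a closed set.\qed

\section{Proofs of the results in Section~\ref{sec:cop}}

If $\K$ is nonempty and closed, then $\B(\K,F)$ is regular. Indeed, quantile functions are continuous almost everywhere, so the law of $\xi$ depends weakly continuously on its copula. Uniform integrability holds because the marginals are fixed and integrable.

\subsection{Proof of Theorem~\ref{thm:chain}}
Proposition~\ref{prop:rep} gives (b)$\Rightarrow$(c). Theorem~\ref{thm:main}, for two players with the same belief set, gives (c)$\Rightarrow$(b).

\smallskip
\noindent\emph{(a)$\Rightarrow$(b).} Each $\K^{(m)}$ is closed and chain-convex, so it suffices to treat $m=0$. Fix $p^*\in\partial V(u^*)$. We will find $p$ with
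\begin{equation}\label{eq:res}
p\in\Gamma(u^*+p^*-p).
\end{equation}
Lemma~\ref{lem:mono} then gives $-\|p-p^*\|^2\ge0$. Hence $p=p^*\in\Gamma(u^*)$, as required. The idea is to round the payoffs of different actions to disjoint grids. The maximum then reveals the winning action, so the choice probabilities depend on the copula only along a chain.

\smallskip
\noindent\emph{Step 1: rounding.} For $n\ge1$, define
\[
Q_i^n(s)=\max\{-n,\min\{n,F_i^{-1}(s)\}\}+\frac sn,\qquad G_i=\frac{N\mathbb Z+i}{Nn}.
\]
The function $Q_i^n$ is bounded and strictly increasing on $(0,1)$. The grids $G_i$ are disjoint and have mesh $1/n$. Given $u$ and $\zeta\sim C$, let $\xi_i=F_i^{-1}(\zeta_i)$, and let $Y_i$ be $u_i+Q_i^n(\zeta_i)$ rounded up to $G_i$. For every $C$ and $u$,
\begin{equation}\label{eq:err}
\EE\|Y-u-\xi\|_\infty\le\varepsilon_n:=\frac1n+\sum_i\|Q_i^n-F_i^{-1}\|_{L^1(0,1)},
\end{equation}
and $\varepsilon_n\to0$.

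Restrict $u$ to the compact set $u^*+p^*-\Delta_N$. Choose consecutive multiples $t_0<\dots<t_r$ of $1/(Nn)$ such that always $t_0<Y_i\le t_r$. Put $x_i^k(u)=\PP(Y_i\le t_k)$. The points $x^k(u)$ form a chain and do not depend on $C$. They are continuous in $u$ because $Q_i^n(\zeta_i)$ has no atoms. As $Y_i$ is nondecreasing in $\zeta_i$, we have $\PP(\max_iY_i\le t_k)=C(x^k(u))$. Therefore
\begin{align}
\EE\max_iY_i&=t_r-\frac1{Nn}\sum_{k=0}^{r-1}C(x^k(u)),\label{eq:val}\\
\PP\big(Y_i=\max_lY_l\big)&=\sum_{k\in[r]:\,t_k\in G_i}\big[C(x^k(u))-C(x^{k-1}(u))\big].\label{eq:win}
\end{align}

\smallskip
\noindent\emph{Step 2: a fixed point.} Let $\Gamma^n(u)\subseteq\Delta_N$ be the set of vectors \eqref{eq:win} as $C$ ranges over the maximizers of \eqref{eq:val} in $\K$. Both expressions are jointly continuous in $(C,u)$, and $\K$ is compact. So $\Gamma^n$ has nonempty values and a closed graph.

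Let $C$ and $C'$ be maximizers, and take $C''$ from the definition of chain-convexity for the chain $(x^k(u))_k$. A strict inequality at some $k<r$ would make $C''$ better than both in \eqref{eq:val}. At $k=r$, all copulas equal one. Thus $C''$ equals $(C+C')/2$ on the chain. It is a maximizer, and its vector \eqref{eq:win} is the midpoint of the other two. Since $\Gamma^n(u)$ is closed, it is convex. Kakutani's theorem gives
\[
p^n\in\Gamma^n(u^n),\qquad u^n=u^*+p^*-p^n.
\]

\smallskip
\noindent\emph{Step 3: the limit.} Let $C^n$ be a maximizer that induces $p^n$, and let $\mu_n\in\B(\K,F)$ be the corresponding belief. Under $C^n$, the index $I$ of the largest $Y_i$ has law $p^n$. Optimality of $C^n$ and \eqref{eq:err} give $\EE Y_I\ge V(u^n)-\varepsilon_n$. Using \eqref{eq:err} again, for every $v$,
\[
\Phi(\mu_n,v)\ge\EE[v_I+\xi_I]\ge\EE Y_I+\ip{p^n}{v-u^n}-\varepsilon_n\ge V(u^n)+\ip{p^n}{v-u^n}-2\varepsilon_n.
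\]
Along a subsequence, $p^n\to p$ and $\mu_n\to\mu\in\B(\K,F)$. Upper semicontinuity of $\Phi(\cdot,v)$ yields \eqref{eq:cert} at $u=u^*+p^*-p$. This proves \eqref{eq:res}.

\smallskip
\noindent\emph{(b)$\Rightarrow$(a).} Fix a chain $x^1\le\dots\le x^m$, and consider the compact set
\[
\mathcal Y=\{(C(x^k))_{k\in[m]}:C\in\K\}.
\]
We first show that, for every $w$ with positive coordinates, the minimizers of $\ip w\cdot$ on $\mathcal Y$ form a convex set.

Choose $t_1<\dots<t_{m+1}$ with $\frac34\,2^{k-m}(t_{k+1}-t_k)=w_k$. For $i\in[N]$, let $F_i$ be supported on these points, with $F_i(t_k)=x_i^k$ for $k\in[m]$. Let the shock of the additional action $N+k$ equal $s_k=(t_k+t_{k+1})/2$ or $t_1-1$, with probability $1/2$ each. The largest shock lies in $[t_1,t_{m+1}]$. Its distribution function equals $2^{k-m-1}C(x^k)$ on $[t_k,s_k)$ and $2^{k-m}C(x^k)$ on $[s_k,t_{k+1})$. Hence the corresponding belief $\mu$ has
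\[
\Phi(\mu,0)=t_{m+1}-\sum_kw_kC(x^k).
\]
Action $N+k$ never ties for the maximum, and it wins with probability $2^{k-m-1}C(x^k)$. The set of minimizers is therefore a linear image of $\Gamma(0)$, which is convex by (b).

Now let $\bar y$ be the midpoint of two points of $\mathcal Y$. Let $y^n$ minimize $\sum_k\exp(n(y_k-\bar y_k))$ over $\conv\mathcal Y$. The gradient $w$ at $y^n$ has positive coordinates, and $y^n$ minimizes $\ip w\cdot$ over $\conv\mathcal Y$. So $y^n$ is a convex combination of minimizers in $\mathcal Y$, and hence $y^n\in\mathcal Y$. Comparison with $\bar y$ gives $y_k^n\le\bar y_k+(\log m)/n$. Any limit point $y$ satisfies $y\in\mathcal Y$ and $y\le\bar y$. This is chain-convexity.

The argument used only convexity of $\Gamma(0)$ for finitely supported marginals. If (a) fails, one such set is nonconvex and so differs from $\partial V(0)$. Remark~\ref{rem:unit} gives the last claim.\qed

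\subsection{Proof of Theorem~\ref{thm:graph}}
Step~1 and the random set in Step~2 are due to \citet{Sh}. We include the short arguments.

\smallskip
\noindent\emph{Step 1: the lower bound.} We claim that
\begin{equation}\label{eq:shearer}
C(\one-q)\ge\sigma(q)\qquad\text{for all }C\in\K_H,\ q\in[0,1]^N.
\end{equation}
Only $q\in\D$ needs proof. Let $\beta_S=\PP(\zeta_i\le1-q_i\text{ for all }i\in S)$. For $i\in S$, the variable $\zeta_i$ is independent of $\zeta_{i^\perp}$, so
\[
\beta_S\ge\beta_{S\setminus\{i\}}-q_i\beta_{S\cap i^\perp},\qquad\text{while}\qquad Z_S=Z_{S\setminus\{i\}}-q_iZ_{S\cap i^\perp}.
\]
We show by induction on $|S|$ that $\beta_S/Z_S$ is nondecreasing under inclusion. Put $\rho=\beta_{S\setminus\{i\}}/Z_{S\setminus\{i\}}$. The induction hypothesis gives $\beta_{S\cap i^\perp}\le\rho Z_{S\cap i^\perp}$, and hence $\beta_S\ge\rho Z_S$. Since $\beta_\emptyset=Z_\emptyset=1$, the claim follows.

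\smallskip
\noindent\emph{Step 2: extremal copulas.} Let $a\in\overline\D$. Give each stable set $I$ the nonnegative weight
\[
a^IZ_{I^\perp}(a)=\sum_{I'\supseteq I\text{ stable}}(-1)^{|I'|-|I|}a^{I'}.
\]
By M\"obius inversion, these weights are the law of a random stable set $J$ with $\PP(J\supseteq I)=a^I$ for all stable $I$. If $S$ and $S'$ are disjoint and not joined by an edge, the inclusion probabilities of their subsets factorize. So $J\cap S$ and $J\cap S'$ are independent.

Take independent uniform variables $\theta_i$, independent of $J$, and set
\[
\zeta_i=\begin{cases}1-a_i\theta_i,&i\in J,\\(1-a_i)\theta_i,&i\notin J.\end{cases}
\]
This defines a copula $C_a\in\K_H$, which depends continuously on $a$. Let $0\le q\le a$. The event that $\zeta_i>1-q_i$ for all $i\in I$ has probability $q^I$ if $I$ is stable, and zero otherwise. Inclusion--exclusion gives
\begin{equation}\label{eq:ie}
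\PP(\zeta_i\le1-q_i\text{ for all }i\in S)=Z_S(q)\qquad(0\le q\le a).
\end{equation}
This has two consequences. First, $Z_S(q)\ge Z_S(a)$, so $\D$ is closed downward in the cube. Second, $0\le Z_{[N]}(a)\le Z_S(a)$, so $Z_{[N]}(a)=0$ whenever $a\in\overline\D\setminus\D$.

\smallskip
\noindent\emph{Step 3: parts (i) and (ii).} Every chain in the cube lies on a continuous nondecreasing path from $0$ to $\one$: add these endpoints, take the closure, and fill the gaps with segments. The set $\D$ is relatively open, contains $0$ and omits $\one$. So the path has a first point $a$ outside $\D$, and $a\in\overline\D$.

For $q$ on the path before $a$, equation \eqref{eq:ie} gives $C_a(\one-q)=\sigma(q)$. From $a$ onward, $C_a(\one-q)\le C_a(\one-a)=0=\sigma(q)$. Thus one member of $\K_H$ attains \eqref{eq:shearer} along the entire chain. Since $q\mapsto\one-q$ maps chains to chains, $\K_H$ is chain-convex. It is closed because independence is preserved under weak limits. Theorem~\ref{thm:chain} now gives (i).

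Under a copula $C$, the best perturbed payoff has distribution function $C(\one-q(t))$. Applied to the chain $\{q(t):t\in\R\}$, the construction gives a belief under which this function is $\sigma(q(t))$, the pointwise least possible. That belief is optimistic. Any different distribution function lying above it has a strictly smaller mean. This proves (ii).

\smallskip
\noindent\emph{Step 4: part (iii).} For continuous marginals, the exit point is $a=q(t^*)$, where $q(-\infty)=\one$. Under $C_a$, the shocks are independent and atomless given $J$, so ties have probability zero. Almost surely, $J=\{i:u_i+\xi_i>t^*\}$, and $J$ is nonempty because $Z_{[N]}(a)=0$. Hence the winner lies in $J$.

Suppose $u_i+\xi_i=t>t^*$. The neighbors of $i$ lie outside $J$ and cannot win. The shocks in $i^\perp$ are independent of $\xi_i$. By \eqref{eq:ie}, their perturbed payoffs are all at most $t$ with probability $Z_{i^\perp}(q(t))$. Integrating over $t$ shows that the vector $p(u)$ in \eqref{eq:choice} belongs to $\Gamma(u)$.

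It remains to prove uniqueness. Since $\D$ is closed downward, $t^*$ is nondecreasing in $u$. Also $t^*(u+c\one)=t^*(u)+c$. So $t^*$ is either identically $-\infty$ or finite and $1$-Lipschitz for the supremum norm. In both cases $a$ is continuous in $u$. The law of $u+\xi$ under $C_a$ is then weakly continuous in $u$, and it gives no mass to ties. Thus $p(\cdot)$ is a continuous selection of $\partial V$. The description of $\partial V$ by limits of gradients, quoted in the proof of Corollary~\ref{cor:reg}, gives $\partial V(u)=\{p(u)\}$.

\smallskip
\noindent\emph{Step 5: part (iv).} Let $g(p)=\sum_i\int_{1-p_i}^1F_i^{-1}(s)\,ds$. Suppose that, under a belief $\mu$, a maximizing index $I$ has law $p$. Then $\EE[\xi_i\one_{\{I=i\}}]\le\int_{1-p_i}^1F_i^{-1}(s)\,ds$, and so $\Phi(\mu,u)\le\ip pu+g(p)$.

Conversely, for the complete graph each $p\in\Delta_N$ lies in $\overline\D$. Under $C_p$, the set $J$ is a singleton $\{I\}$ with $I\sim p$. Hence $V(u)\ge\EE[u_I+\xi_I]=\ip pu+g(p)$. It follows that $V(u)=\max_p\{\ip pu+g(p)\}$. Since $g$ is continuous and concave, biconjugation gives $R=g$.\qed

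\subsection{Proof of Proposition~\ref{prop:gauss}}
For $N=2$, correlation $-1$ gives the pointwise least copula $\max\{0,x_1+x_2-1\}$. So $\K$ is chain-convex.

Let $N\ge3$, and let $X$ be a Gaussian vector with standard marginals and correlation matrix $\Sigma$. For $n\ge2$, define
\[
\xi_i=\begin{cases}-n^2,&X_i\le1,\\0,&1<X_i\le2,\\n,&X_i>2\end{cases}\quad(i=1,2),\qquad
\xi_3=\begin{cases}-n^2,&X_3\le-1,\\1,&X_3>-1,\end{cases}
\]
and put $\xi_i=-n^2-1$ for $i>3$. These maps are nondecreasing, so the laws $\mu_\Sigma$ of $\xi$ form a belief set $\B(\K,F)$. The thresholds divide the space of $X$ into finitely many cells. The probability of each cell is continuous in $\Sigma$, and the maximizing actions on each cell do not depend on $n$.

Let $\eta=\PP(X_1>2)$, and set
\[
A(\Sigma)=\PP(X_1\le1,\,X_2\le1,\,X_3\le-1),\qquad B(\Sigma)=\PP(X_1>2,\,X_2>2).
\]
Then
\[
\Phi(\mu_\Sigma,0)=2n\eta-n^2A(\Sigma)-nB(\Sigma)+\PP(\max_i\xi_i=1).
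\]
Both $A$ and $B$ vanish when $X_2=X_3=-X_1$. Hence every optimistic $\Sigma$ satisfies $n^2A(\Sigma)+nB(\Sigma)\le1$.

We claim that, for large $n$, no $p\in\Gamma(0)$ has $p_1=p_2$. Otherwise, take such points $p^n$ along a sequence $n\to\infty$, with optimistic matrices $\Sigma_n\to\Sigma$. Then $A(\Sigma)=B(\Sigma)=0$. The equation $B(\Sigma)=0$ forces $X_2=-X_1$. Now $A(\Sigma)=\PP(|X_1|\le1,\,X_3\le-1)=0$ forces $X_3=\pm X_1$. By symmetry between actions $1$ and $2$, assume $X_3=-X_1$.

Under this law the maximizer is almost surely unique. It is action $1$ when $X_1>1$, action $2$ when $X_1<-2$, and action $3$ otherwise. Continuity of the cell probabilities gives $p_1^n\to\PP(X_1>1)$ and $p_2^n\to\eta$. These limits differ, which proves the claim.

The set $\Gamma(0)$ is nonempty and invariant under exchanging its first two coordinates. For large $n$, the average $p^*$ of one of its points and the exchanged point therefore lies in $\partial V(0)\setminus\Gamma(0)$. By Remark~\ref{rem:unit}, the game \eqref{eq:game} has no SE-OB.\qed

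\end{document}
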